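# Clustering Uncertain Data in Stochastic Order: The Approximation Threshold Is Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the points to be clustered are uncertain, the cost of a clustering is a random variable. Approximation algorithms have mostly addressed its expectation. We show how to approximate its entire distribution, and we determine the best possible factor.

For independent points with arbitrary discrete distributions in any metric, and any fixed $\epsilon>0$, we compute in randomized polynomial time a list of clusterings, each with exactly $k$ centers. For *every* set $C^*$ of $k$ centers, the list contains a set $C$ with
$$\Pr[\mathrm{cost}(C)>\alpha t]\le \Pr[\mathrm{cost}(C^*)>t]+\epsilon\qquad\text{for all }t\ge0 .$$
Here $\alpha=3$ for $k$-center, $3+\epsilon$ for $k$-median, and $9+\epsilon$ for $k$-means. The constants 3, 3 and 9 are optimal unless NP = RP.

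We also give $(3+\epsilon)$-approximations for the expected $k$-center cost, in both the assigned and the unassigned version. This is optimal when the candidate centers are part of the input.

**Keywords:** Clustering, Probabilistic Data, Stochastic Dominance, Chance Constraints

## 1. INTRODUCTION

A probabilistic database describes many possible worlds, and a clustering must be chosen before we learn which world is real. Different users judge this choice differently. One wants a small average cost, another a small cost in a typical world, and a third must meet one service level 90% of the time and a weaker one 99% of the time. Each is asking about the distribution of the cost.

Cormode and McGregor [12] began the study of approximation algorithms in this setting, and their work raises two questions.

The first concerns the expected $k$-center cost, for which they gave bicriteria algorithms. Later work obtained constant factors with $k$ centers [14, 3, 2, 13], but none matches a lower bound.

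The second is whether one can go beyond the expectation. They proved that the smallest achievable probability of exceeding a given cost is NP-hard to approximate [12, Theorem 11]. That argument leaves open what happens if the cost threshold may also be relaxed. We show that tripling the distances suffices, at all thresholds simultaneously, and that no smaller factor does.

**Uncertain points and randomized centers.** Some work on stochastic clustering fixes the points, draws the centers at random, and protects each point with a prescribed probability [15]. Our centers are fixed and our points are random. A random set of centers that is good on average does not solve our problem, since each outcome could fail at a different threshold.

### 1.1 Our results

Our algorithms apply to arbitrary metrics and arbitrary discrete distributions. They take polynomial time for fixed $\epsilon$, with a large exponent. Table 1 collects the bounds.

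| Objective | Assignment | Guarantee | Factor | Lower bound |
|---|---|---|---|---|
| $k$-center | Unassigned | All tails, up to $+\epsilon$ | $3$ | $3$ |
| $k$-median | Unassigned | All tails, up to $+\epsilon$ | $3+\epsilon$ | $3$ |
| $k$-means | Unassigned | All tails, up to $+\epsilon$ | $9+\epsilon$ | $9$ |
| $k$-center | Unassigned | Any fixed number of tails, up to a factor $1+\epsilon$ | $3$ | $3$ (two tails) |
| $k$-center | Either | Expectation | $3+\epsilon$ | $3^\dagger$ |

Table 1: Results with exactly $k$ centers. The bound $\dagger$ uses a prescribed set of candidate centers. The other lower bounds hold even when every location is a candidate.

- **A rounding theorem.** Section 4 shows how to satisfy any fixed number of budgets on uncovered weight, with arbitrary radii, using exactly $k$ centers. Radii grow by a factor 3 and budgets by a factor $1+\epsilon$. This is the main technical contribution.
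- **Uncertain clustering.** Sections 5 and 6 express each guarantee in Table 1 through a constant number of such budgets.
- **Limits.** Section 7 proves the lower bounds and shows that some error in the probabilities is unavoidable.

## 2. RELATED WORK

Guha and Munagala [14] gave the first constant factors for expected $k$-center with $k$ centers. For the assigned version with points that are always present, Alipour and Jafari [3] obtained 10 and Alipour [2] obtained 6. Deng [13] treats the unassigned version through a subroutine that already loses a factor above 5. Approximation schemes are known in Euclidean space for fixed $k$ [17, 23]. Expected unassigned $k$-median reduces to deterministic $k$-median [12], for which the ratio $2+\epsilon$ is known [11, 7] and $1+2/e+\epsilon$ has been announced [21].

Less is known about tails. The results we know of treat one threshold of the $k$-center cost, when each point has a single possible location. For that case, [12, Lemma 5] gives a factor 3 in the radius, and Agrawal, Saberi and Ye [1] treat trees and planar graphs. We know of no earlier guarantee for the distribution of the cost under any of the three objectives.

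Multiple covering constraints also occur in colorful $k$-center [4], where there is one radius, and in minimum-norm clustering [8]. Harris et al. [15] handle arbitrary radii with factor 9, in expectation over the centers.

We borrow several ideas:

- The basic rounding step comes from Byrka et al. [7]. They open a fractional center and delete nearby fractional mass, so that openings and deletions balance.
- Choosing a step by averaging against a barrier function follows Batson, Spielman and Srivastava [6].
- Removing surplus centers by treating a structured case separately follows Li and Svensson [20] and Cohen-Addad et al. [11]. Their reductions concern sums of distances, and we need a different one.
- Splitting a random variable into a truncated part and rare large values is standard [18, 19].

Our additions are a deletion rule with enough slack to control many budgets at once, and a reduction to exactly $k$ centers that loses nothing in the radius.

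## 3. PROBLEM DEFINITIONS

The input consists of a finite metric space $(\mathcal X,d)$, a set $F\subseteq\mathcal X$ of candidate centers called *sites*, an integer $1\le k\le|F|$, and independent random points $X_1,\dots,X_n\in\mathcal X\cup\{\perp\}$. Their distributions are listed explicitly. The value $\perp$ means that the point is absent, and we set $d(\perp,\cdot)=0$. The model of [12] is the case $F=\mathcal X$. We write $N$ for the input length.

*Definition 1.* For $C\subseteq F$, the unassigned costs are
$$\mathrm{cost}_{\rm cen}(C)=\max_i d(X_i,C),\qquad \mathrm{cost}_p(C)=\sum_i d(X_i,C)^p ,$$
where $p=1$ gives $k$-median and $p=2$ gives $k$-means. In the assigned version of $k$-center, we also fix $\sigma:[n]\to C$ in advance and pay $\max_i d(X_i,\sigma(i))$.

*Definition 2.* A list of $k$-subsets of $F$ is an *$(\alpha,\epsilon)$-cover* if, for every $k$-subset $C^*$, it contains a set $C$ such that
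$$\Pr[\mathrm{cost}(C)>\alpha t]\le\Pr[\mathrm{cost}(C^*)>t]+\epsilon\qquad\text{for all }t\ge0 .$$

This is an approximate Pareto set [22] for stochastic dominance. Sampling possible worlds estimates the distribution function of every member to within $\epsilon$. So, given any satisfiable system of requirements $\Pr[\mathrm{cost}>t_l]\le\delta_l$, we can select a member with $\Pr[\mathrm{cost}>\alpha t_l]\le\delta_l+3\epsilon$ for all $l$.

*Example 1.* Let $k=2$. Two certain points lie at distance 1. A third lies at distance $L\gg1$ from both and appears with probability $2/L$. Minimizing the expectation puts a center on the third point, and then the cost is always 1. Choosing the two certain points gives cost 0 with probability $1-2/L$, and cost $L$ otherwise. Neither solution approximates the distribution of the other, so a list is needed. □

When a proof selects an object from a family of polynomial size, the algorithm tries the whole family and concatenates the resulting lists. Logarithms and sampling probabilities are computed to polynomially many bits, and the error is absorbed in $\epsilon$. Throughout, $\epsilon\le1/10$.

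## 4. ROUNDING WITH SEVERAL BUDGETS

### 4.1 Requests

A *request* is a set $B\subseteq F$ with nonnegative weights $w_1(B),\dots,w_m(B)$. A set $C$ *hits* $B$ if $C\cap B\ne\emptyset$. A site $f$ *reaches* $B$ if $B\neq\emptyset$ and $d(f,B)\le\operatorname{diam}B$. A set reaches $B$ if one of its members does. The triangle inequality gives two facts.

- **(R1)** If $B'$ intersects $B$ and $\operatorname{diam}B'\le\operatorname{diam}B$, then every site of $B'$ reaches $B$.
- **(R2)** If $f$ reaches $B$, there are $f_1,f_2,f_3\in B$ with $d(x,f)\le d(x,f_1)+d(x,f_2)+d(x,f_3)$ for all $x$.

Given a collection of requests, let $\mathrm{miss}_j(C)$ be the $w_j$-weight of those that $C$ does not hit. Let $\mathrm{loss}_j(C)$ be the $w_j$-weight of those that $C$ does not reach. The conditions $|C|\le k$ and $\mathrm{miss}_j(C)\le1$ have the linear relaxation
$$y\in\mathbb R^F_{\ge0},\qquad y(F)\le k,\qquad \sum_B w_j(B)\,(1-y(B))_+\le1\quad(j\in[m]).\tag{1}$$

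### 4.2 A Constant Number of Extra Centers

Fix a solution $y$ of (1). We repeatedly open a site and delete fractional mass, without increasing a potential function. The difficulty is that an exactly balanced process leaves nothing to pay for fluctuations in the $m$ budgets. Lemma 3 supplies the necessary slack.

**Tokens.** Let $Q=|F|$. Place $\lceil Qy_f\rceil$ tokens at each site $f$, each of mass $1/Q$. Their total mass is at most $k+1$. For each request $B$, fix once and for all a set $T_B$ of tokens located in $B$: take $Q$ of them, or all of them if there are fewer. Call $B$ and $B'$ *close* if $|T_B\cap T_{B'}|\ge0.8Q$. A token reaches a request if its site does.

A state consists of a set $S$ of open sites and a set $T$ of surviving tokens. Initially $S$ is empty and $T$ contains all tokens. A request is *live* if $S$ does not reach it. For live $B$, put
$$z_B=|T\cap T_B|/Q,\qquad u_B=1-z_B .$$
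A request is *firm* if it is live and $z_B\ge0.9$. A token $e\in T\cap T_B$ is *exposed in $B$* if $e\in T_{B'}$ for some firm $B'$ that is not close to $B$. Let $\pi_B$ be the mass of the tokens exposed in $B$. Opening sites and deleting tokens never increases $\pi_B$.

**The potential.** For live $B$, define
$$\kappa_B=1+\epsilon z_B+\epsilon\pi_B,\qquad h_B=\kappa_Bu_B .$$
For other requests let $h_B=0$. Put $\Phi_j=\sum_Bw_j(B)h_B$, so that initially $\Phi_j\le1+2\epsilon$. With $K=\lceil400/\epsilon\rceil$ and $A=2K^2$, let
$$\Psi=|S|+\frac{|T|}{Q}-A\sum_{j=1}^m\ln(1+3\epsilon-\Phi_j).$$
We call the last term, including its sign, the *barrier*. The current *price* of $B$ is
$$\theta_B=\sum_j\frac{A\,w_j(B)}{1+3\epsilon-\Phi_j}.$$

LEMMA 1. *Suppose each $h_B$ increases by at most $\mathrm{up}_B-\mathrm{dn}_B$, where both terms are nonnegative. Let $U=\sum_B\theta_B\mathrm{up}_B$ and $D=\sum_B\theta_B\mathrm{dn}_B$. If $U\le A/2$, then every $\Phi_j$ stays below $1+3\epsilon$, and the barrier increases by at most $U-D+(U^2+D^2)/A$.*

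PROOF. Write $U=\sum_jU_j$ and $D=\sum_jD_j$ according to the definition of the prices. Let $x_j=(U_j-D_j)/A\le1/2$. The gap $1+3\epsilon-\Phi_j$ is multiplied by at least $1-x_j$. Now use $-\ln(1-x)\le x+x^2$ for $x\le1/2$, and $\sum_jx_j^2\le(U^2+D^2)/A^2$. □

**Killers.** Fix a state. Order the live requests by nondecreasing diameter, breaking ties arbitrarily. Scan the firm requests in this order, and declare $P$ a *cell* if $T_P$ is disjoint from $T_{P'}$ for every earlier cell $P'$.

For a cell $P$, let $\mathcal M(P)$ consist of the firm requests $B$, not earlier than $P$, with $|T_B\cap T_P|>Q/2$. Its first member is $P$, and any two members intersect. A token $e\in T\cap T_P$ is *regular* if every firm $B$ that is not earlier than $P$ and has $e\in T_B$ belongs to $\mathcal M(P)$.

Each $e\in T$ receives a *schedule* of requests, listed in our order.

- If $e$ is regular in cell $P$, its schedule consists of the live $B$ earlier than $P$ with $e\in T_B$, followed by all of $\mathcal M(P)$.
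- Otherwise, its schedule consists of all live $B$ with $e\in T_B$.

Replace each scheduled $B$ by the tokens of $T\cap T_B$, in a fixed global order. Then append a fixed sequence of $Q$ *blanks*, which are dummy tokens that reach nothing. The first $Q$ distinct entries of this sequence are the *killers* of $e$.

LEMMA 2. *If $B$ is live and $e\in T\cap T_B$, then at most $Qu_B$ killers of $e$ fail to reach $B$.*

PROOF. Suppose $B$ is in the schedule of $e$. Every earlier scheduled request intersects $B$, since either both contain the site of $e$ or both lie in $\mathcal M(P)$. By (R1), all entries up to the end of $B$'s block reach $B$. At least $Qz_B$ of them are distinct.

Otherwise $e$ is regular in a cell $P$, and $B$ is later than $P$ and not firm. By (R1), all entries up to the end of $P$'s block reach $B$. At least $0.9Q>Qz_B$ of them are distinct. □

Let $g$ range over surviving tokens and blanks. Let $V(g)$ be the set of tokens that have $g$ as a killer. Partition $V(g)$ into *atoms*: the regular tokens of each cell form one atom, and every other token is an atom by itself. An atom has mass at most 1.

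Let $\mathrm{dn}_B(g)\ge0$ be the decrease in $h_B$ caused by opening the site of $g$. It is zero for blanks.

Suppose $B$ remains live after this opening, and we then delete mass $a$ from $T\cap T_B$. Since $\pi_B$ cannot grow, the deletion increases $h_B$ by at most
$$\kappa_Ba-\epsilon a(u_B+a).\tag{2}$$
This expression is nonnegative and subadditive for $0\le a\le z_B$. We call it the *charge to $B$* of an atom of $V(g)$ that meets $T_B$ in mass $a$. If $g$ reaches $B$, the charge is zero. Let $\mathrm{up}_B(g)$ be the total charge to $B$ of the atoms of $V(g)$.

LEMMA 3. *For every live $B$,* $\ \sum_g\mathrm{dn}_B(g)\ge(1+\epsilon/100)\sum_g\mathrm{up}_B(g)$.

PROOF. Drop the subscript $B$, and let Dn and Up be the two sums divided by $Q$. Let $M_1=\frac1Q\sum a$ and $M_2=\frac1Q\sum a^2$. Both sums run over all $g$ that do not reach $B$ and all atoms of $V(g)$, and $a$ is the mass of the atom inside $T_B$. Lemma 2 gives $M_1\le zu$, so
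$$\mathrm{Up}=(\kappa-\epsilon u)M_1-\epsilon M_2\le\kappa zu\le2zu .$$
The tokens $g\in T\cap T_B$ reach $B$, and together they contribute $\kappa zu$ to Dn. We may assume $u>0$. It suffices to prove $\mathrm{Dn}-\mathrm{Up}\ge\epsilon zu/50$.

*Case 1: $B$ is not firm.* Then $u>0.1$, so $\mathrm{Up}\le\kappa zu-\epsilon zu/10$.

*Case 2: $B$ is firm and $\pi\ge0.2$.* For an exposed token $e$, take the earliest request $B'$ that witnesses its exposure. More than $0.1Q$ surviving tokens lie in $T_{B'}\setminus T_B$. By (R1), each of them reaches every witness for $e$. We say that it *relieves* $e$.

If $g$ relieves $n_g$ tokens, then $\mathrm{dn}_B(g)\ge\epsilon un_g/Q$, whether or not $g$ reaches $B$. Since $\sum_gn_g\ge0.1\pi Q^2$, the tokens outside $T_B$ contribute at least $\epsilon u/50$ more to Dn.

In the remaining cases $B$ is firm and $\pi<0.2$. Choose a cell $P$, not later than $B$, with $T_P\cap T_B\ne\emptyset$.

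*Case 3: $P$ is not close to $B$.* More than $0.1Q$ surviving tokens lie in $T_P\setminus T_B$, and all of them reach $B$. They contribute at least $u/10$ more to Dn.

*Case 4: $P$ is close to $B$.* Let $R$ be the set of regular tokens of $P$ that lie in $T_B$, and let $r=|R|/Q$. Suppose $e\in T\cap T_B\cap T_P$ is not exposed in $B$. Every firm $B'$ with $e\in T_{B'}$ is then close to $B$, so $|T_{B'}\cap T_P|\ge0.6Q$. Hence $e$ is regular. At most $0.1Q$ tokens of $T_B$ have been deleted, so $r\ge0.8-0.1-0.2=1/2$.

For $e\in R$, the entries coming from requests earlier than $P$ all reach $B$, by (R1). The rest of the sequence is the same for all $e\in R$. So the killers of $e$ that fail to reach $B$ form a prefix, of length at most $Qu$, of one common sequence. In particular, there are at most $Qu$ such killers over all $e\in R$.

Write the contribution of $R$ to $M_1$ as $xu$, where $0\le x\le r$. Then $M_1\le(z-r+x)u$, and Cauchy–Schwarz gives $M_2\ge ux^2$. Therefore
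$$\kappa zu-\mathrm{Up}\ge u(r-x+\epsilon x^2)\ge\epsilon ur^2\ge\epsilon u/4 .\qquad\square$$

THEOREM 4. *From a solution of (1), one can find in deterministic time $\mathrm{poly}(N,m,1/\epsilon)$ a set $S$ with $\mathrm{loss}_j(S)\le1+3\epsilon$ for all $j$ and $|S|\le k+c$, where*
$$c=\lceil1+Am\ln(3/\epsilon)\rceil=O(m\epsilon^{-2}\log(1/\epsilon)).$$

PROOF. While $T\neq\emptyset$, we find a move that does not increase $\Psi$ and that deletes a token or reaches a live request. Put
$$D(g)=\sum_B\theta_B\mathrm{dn}_B(g),\qquad U(g)=\sum_B\theta_B\mathrm{up}_B(g).$$

If some $D(g)>2$, open the site of $g$. Apply Lemma 1 with the decreases scaled down so that $D=2$. The potential changes by at most $1-2+4/A<0$.

Otherwise, let the price of an atom be the $\theta$-weighted sum of its charges. For each $g$, discard the atoms of price above 1. Pack the others greedily into groups of price at most $K+1$, all but the last having price at least $K$. If no atom remains, use one empty group. There are at most $1+U(g)/K$ groups.

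Each group $V$ defines a move: open the site of $g$, unless $g$ is blank, and delete $V$. Let $\chi_g$ be 0 for blanks and 1 otherwise. We have $(K+1)/A\le1/K$ and $2/A\le1/K$. By Lemma 1, the move increases $\Psi$ by at most
$$\beta(g,V)=\chi_g-|V|/Q+(1+1/K)\,\mathrm{price}(V)-(1-1/K)D(g).$$

A discarded atom has price greater than its mass, so including it can only increase the sum of these bounds. Also $\sum_g\chi_g=|T|=\sum_g|V(g)|/Q$, because each token has $Q$ killers. Hence
$$\sum_{g,V}\beta(g,V)\le(1+2/K)\sum_gU(g)-(1-1/K)\sum_gD(g)\le0,$$
by Lemma 3 and the choice of $K$.

Blank moves with an empty group have $\beta=0$, and there is at least one other move. So some other move has $\beta\le0$. It either deletes a token or has $D(g)>0$, and in the latter case it reaches a live request.

After polynomially many moves $T$ is empty. Then $h_B=1$ for every live request, so $\mathrm{loss}_j(S)=\Phi_j<1+3\epsilon$. Comparing the final and initial potentials gives $|S|\le k+1+Am\ln((1+3\epsilon)/\epsilon)$. □

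### 4.3 Exactly $k$ Centers

We now show that either the comparison solution can give up $c$ centers cheaply, or its centers are so well separated that a stronger linear program is easy to round.

THEOREM 5. *There is a randomized algorithm, running in time $N^{\mathrm{poly}(m/\epsilon)}$, that outputs a list of $k$-subsets of $F$. With probability at least $1-2^{-N}$, for every $k$-subset $C^*$ the list contains a set $C$ with*
$$\mathrm{loss}_j(C)\le(1+\epsilon)\,\mathrm{miss}_j(C^*)\qquad\text{for all }j\in[m].$$

PROOF. Guess each $\mathrm{miss}_j(C^*)$ within a factor $1+\epsilon$, and scale $w_j$ so that $\mathrm{miss}_j(C^*)\le1$. If the value is zero, set all positive $w_j$-weights to 3 instead. It suffices to find, for each feasible guess, at most $k$ sites whose losses are at most $(1+\epsilon)(1+3\epsilon)$. We then pad to $k$ sites and rescale $\epsilon$.

Let $w=\sum_jw_j$ and $\delta=\epsilon/(2c)$, with $c$ as in Theorem 4. For a site $f$, let $\rho(f)$ be the least $r$ such that the requests containing $f$ with diameter at most $r$ have $w$-weight at least $\delta$. If there is no such $r$, let $\rho(f)=\infty$. Thus
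$$\text{the requests containing $f$ with diameter less than $\rho(f)$ have weight less than }\delta.\tag{3}$$

**Shrinking the comparison solution.** Start with $O=\emptyset$ and $C^\circ=C^*$. Apply the following operations until $c$ of them have been performed or neither is possible. The radii $\rho$ always refer to the remaining requests.

- If $f\in C^\circ$ has $\rho(f)=\infty$, remove $f$ from $C^\circ$.
- If there are a site $v$ and distinct $f,f'\in C^\circ$ with $d(f,v)\le\rho(f)$ and $d(f',v)\le\rho(f')$, remove $f$ and $f'$ from $C^\circ$. Add $v$ to $O$, and discard every request that $v$ reaches.

Each operation decreases $|O|+|C^\circ|$ by at least one. A request that contains $f$ and is not reached by $v$ has diameter less than $d(f,v)$. So, by (3), an operation increases the weight missed by $C^\circ$ by at most $2\delta$. At the end, $\mathrm{miss}_j(C^\circ)\le1+\epsilon$ on the remaining requests.

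The algorithm guesses $O$, which has at most $c$ members, opens it, and keeps only the remaining requests. If $c$ operations were performed, then $|C^\circ|\le k-|O|-c$. Solving (1) with this cardinality and with budgets $1+\epsilon$, and applying Theorem 4, finishes the proof.

**The separated case.** Now suppose that neither operation is possible. Mark each request independently with probability $1-e^{-\tau w(B)}$, where $\tau=\ln(2|F|)/\delta$. Call a site $f$ *eligible* if $\rho(f)<\infty$ and some marked request $B_f\ni f$ has diameter at most $\rho(f)$.

With probability at least $e^{-2m\tau}$, no request missed by $C^\circ$ is marked. With probability at least $1-|F|e^{-\tau\delta}=1/2$, every site of $C^\circ$ is eligible. These events depend on disjoint sets of requests, so they are independent. When both occur, the indicator vector of $C^\circ$ satisfies the following program, whose variables $y_f\ge0$ range over eligible sites:
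$$\begin{aligned}
&y(F)\le k-|O|,\qquad \sum_Bw_j(B)(1-y(B))_+\le1+\epsilon\quad(j\in[m]),\\
&y(B)\ge1\quad(B\text{ marked}),\qquad \sum_{f:\,d(f,v)\le\rho(f)}y_f\le1\quad(v\in F).
\end{aligned}$$

Take any solution $y$. We claim that its support splits into parts of mass exactly 1 such that, for $f$ and $v$ in the support,
$$d(f,v)\le\rho(f)\iff f\text{ and }v\text{ lie in the same part}.\tag{4}$$

We build the parts one at a time, maintaining (4) for every $v$ already placed. Choose an unplaced support site $f$ with least $\rho(f)$, and let $P=B_f\cap\operatorname{supp}y$. By (4), no site of $P$ has been placed. For $v,v'\in P$ we have $d(v,v')\le\rho(f)\le\rho(v')$. So all of $P$ appears in the last constraint for each $v\in P$. Since $y(P)\ge1$, this forces $y(P)=1$, and no other support site appears in that constraint. This proves the claim.

Choose one site from each part, independently and according to $y$. If a request $B$ contains a support site $f$ with $\rho(f)\le\operatorname{diam}B$, then by (4) the site chosen in $f$'s part reaches $B$.

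Call the other requests *small*. By (4), a small request meets at most one part, so it is hit with probability $y(B)$. The $w_j$-weight of the small requests that are not hit therefore has mean at most $1+\epsilon$.

This weight is a nonnegative constant plus independent nonnegative terms, one for each part. By (3), each term varies within an interval of length $\delta$, so its variance is at most $\delta$ times its mean. By Chebyshev's inequality, the weight exceeds $1+2\epsilon$ with probability at most $2\delta/\epsilon^2\le1/(2m)$.

One trial thus succeeds with probability at least $\frac14(2|F|)^{-2m/\delta}$. Repetition, and a union bound over the guesses, complete the proof. □

### 4.4 Tests

A *test* is a pair $(I,\varphi)$, where $I\subseteq[n]$ and $\varphi$ is a nondecreasing function with $\varphi(0)=0$. We say that $C$ *passes* it against $C^*$ with accuracy $\epsilon$ if
$$\sum_{i\in I}\mathsf E\,\varphi\big(d(X_i,C)/3\big)\le(1+\epsilon)\sum_{i\in I}\mathsf E\,\varphi\big(d(X_i,C^*)\big).$$

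LEMMA 6. *Given a constant number of tests and a constant accuracy, one can compute in randomized polynomial time a list that contains, for every $k$-subset $C^*$, a $k$-subset passing all the tests against $C^*$.*

PROOF. Let $0=s_0<\dots<s_L$ be the distances in $\mathcal X$. For each $x\in\mathcal X$ and $l<L$, create the request $\{f:d(x,f)\le s_l\}$. For the test $(I,\varphi)$, give it weight
$$\big(\varphi(s_{l+1})-\varphi(s_l)\big)\sum_{i\in I}\Pr[X_i=x].$$
The weight missed by $C^*$ is the sum on the right of the test.

For each $x$, let $l$ be the least index whose request $C$ reaches, or $L$ if there is none. By (R2), $d(x,C)\le3s_l$. Hence the loss of $C$ is at least the sum on the left. Apply Theorem 5. □

Tests see only sums of probabilities. To recover the effect of independence, we use the following elementary fact.

**(P)** Given $q_1,\dots,q_n\ge0$ with sum $\Lambda$, and $\zeta>0$, we can split $[n]$ into at most $2\Lambda/\zeta+1$ intervals, each of which is a singleton or has $q$-sum at most $\zeta$. Suppose independent events indexed by one such interval have probabilities at most $q_i$, with sum $s$. Then their union has probability at least $(1-\zeta)s$.

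The partition is greedy, and the bound is Bonferroni's inequality. When $\Lambda/\zeta$ is bounded, the partition can be guessed.

## 5. UNCERTAIN K-CENTER

### 5.1 Unassigned Clustering

Write $G_C(r)=\Pr[\mathrm{cost}_{\rm cen}(C)>r]$ and $\beta=(1+\epsilon)/(1-\epsilon)$.

LEMMA 7. *For every $C^*$ and $r\ge0$ there are $O_\epsilon(1)$ tests, chosen from a family of polynomial size, such that any $C$ passing them with accuracy $\epsilon$ satisfies $G_C(3r)\le\beta\,G_{C^*}(r)$.*

PROOF. Let $q_i=\Pr[d(X_i,C^*)>r]$. If $\sum_iq_i>\ln(1/\epsilon)$, then $G_{C^*}(r)\ge1-\epsilon$ and no test is needed. Otherwise apply (P) with $\zeta=\epsilon$, and test each interval with $\varphi(s)=\mathbf 1[s>r]$.

Let $a_I$ be the probability that some point of the interval $I$ is farther than $r$ from $C^*$. Let $a'_I$ be the probability that some point of $I$ is farther than $3r$ from $C$. Then
$$a'_I\le(1+\epsilon)\sum_{i\in I}q_i\le\beta a_I .$$

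For numbers in $[0,1]$, the inequalities $a'\le\beta a$ and $b'\le\beta b$ imply $a'+b'-a'b'\le\beta(a+b-ab)$. This is trivial if $\beta a\geq1$ or $\beta b\geq1$, and otherwise follows by monotonicity. The intervals are independent, so induction on their number proves the lemma. □

THEOREM 8. *Fix $\epsilon>0$ and an integer $s$. In randomized polynomial time, one can compute a list of $k$-subsets with the following property. For every $k$-subset $C^*$ and all thresholds $t_1,\dots,t_s\geq0$, some member $C$ satisfies*

1. *$G_C(3r)\le G_{C^*}(r)+\epsilon$ for all $r\ge0$;*
2. *$G_C(3t_l)\le(1+\epsilon)\,G_{C^*}(t_l)$ for $l=1,\dots,s$;*
3. *$\mathsf E[\mathrm{cost}_{\rm cen}(C)]\le(3+\epsilon)\,\mathsf E[\mathrm{cost}_{\rm cen}(C^*)]$.*

PROOF. Round each $t_l$ down to a distance of $\mathcal X$, which leaves $G_{C^*}(t_l)$ unchanged. For $0\le l\le\lceil\log_{1+\epsilon}(1/\epsilon)\rceil$, let $r_l$ be the least $r\ge0$ with $G_{C^*}(r)\le\epsilon(1+\epsilon)^l$. These are also distances of $\mathcal X$, so all the thresholds can be guessed. Apply Lemma 6 to the tests of Lemma 7 at these thresholds, together with the test on $[n]$ with $\varphi(r)=(r-r_0)_+$.

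For $r<r_0$, choose $l$ with $\epsilon(1+\epsilon)^{l-1}<G_{C^*}(r)\le\epsilon(1+\epsilon)^l$. Then $r_l\le r$, and
$$G_C(3r)\le G_C(3r_l)\le\beta(1+\epsilon)\,G_{C^*}(r).$$

For $r\ge r_0$ we have $G_C(3r)\le\beta\epsilon$. In this range, also
$$\sum_i\Pr[d(X_i,C^*)>r]\le-\ln(1-G_{C^*}(r))\le G_{C^*}(r)/(1-\epsilon).$$
The extra test therefore gives
$$\int_{r_0}^\infty G_C(3r)\,dr\le\sum_i\mathsf E\big(d(X_i,C)/3-r_0\big)_+\le\beta\int_{r_0}^\infty G_{C^*}(r)\,dr .$$

Since $\mathsf E[\mathrm{cost}_{\rm cen}(C)]=3\int_0^\infty G_C(3r)\,dr$, all three statements follow after rescaling $\epsilon$. □

The expected cost of each member can be computed exactly, so the best member is a $(3+\epsilon)$-approximation.

### 5.2 Assigned Clustering

A point must now use a single center for all its locations. We replace the objective by a sum over points that is nearly tight at the optimum.

THEOREM 9. *For fixed $\epsilon>0$, there is a randomized polynomial-time $(3+\epsilon)$-approximation for the expected cost of assigned $k$-center.*

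PROOF. Let $(C^*,\sigma^*)$ be optimal, with expected cost OPT. Let $H(r)$ be the probability that its cost is at most $r$. Put $a(r)=1$ if $H(r)>1-\epsilon$. Otherwise let $a(r)$ be $H(r)$ rounded down to a multiple of $\epsilon^2$. This function has $O(\epsilon^{-2})$ steps, all at distances of $\mathcal X$, so we can guess it.

With the convention $0\cdot\infty=0$, define
$$\Gamma=\int_0^\infty(1-a+a\ln a)\,dr\ge0,\qquad \phi_i(f)=-\int_0^\infty a(r)\ln\Pr[d(X_i,f)\le r]\,dr .$$
We have $1-x\le1-a+a\ln(a/x)$ for $a,x\in[0,1]$. By independence, every map $\sigma':[n]\to F$ therefore satisfies
$$\mathsf E\max_id(X_i,\sigma'(i))\le\Gamma+\sum_i\phi_i(\sigma'(i)).\tag{5}$$

For $\sigma^*$, the slack in the integrand is $a\ln(a/H)-a+H$. It is at most $(1-H)^2$ when $H>1-\epsilon$, and at most $\epsilon^2$ otherwise. In both cases it is at most $\epsilon(1-H)$. Thus
$$\Gamma+\sum_i\phi_i(\sigma^*(i))\le(1+\epsilon)\mathrm{OPT}.$$

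Cap each $\phi_i$ at $4\operatorname{diam}\mathcal X$. Let $0=v_{i,0}<v_{i,1}<\cdots$ list its values, with zero included. Create the requests $B_{i,l}=\{f:\phi_i(f)\le v_{i,l}\}$, with weights $v_{i,l+1}-v_{i,l}$. The last request of each point is $F$ and has weight zero. The weight missed by $C^*$ is at most $\sum_i\phi_i(\sigma^*(i))$.

Apply Theorem 5 with $m=1$ to obtain $C$. Let $l(i)$ be the least index such that $C$ reaches $B_{i,l(i)}$, and let $\sigma(i)\in C$ be a site that reaches it. Then
$$\sum_iv_{i,l(i)}\le(1+\epsilon)\sum_i\phi_i(\sigma^*(i)).$$
The right side is below the cap, so the cap is inactive on these requests.

By (R2), there are sites $\sigma_1(i),\sigma_2(i),\sigma_3(i)\in B_{i,l(i)}$ with $d(x,\sigma(i))\le\sum_{b=1}^3d(x,\sigma_b(i))$ for all $x$. Applying (5) to each $\sigma_b$ gives
$$\mathsf E\max_id(X_i,\sigma(i))\le3\Big(\Gamma+\sum_iv_{i,l(i)}\Big)\le3(1+\epsilon)^2\,\mathrm{OPT}.$$
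Evaluate all candidates exactly, return the best, and rescale $\epsilon$. □

## 6. UNCERTAIN K-MEANS AND K-MEDIAN

A sum can exceed a threshold through many small terms or through a few large ones. We control the former by their mean and the latter by a coupling.

LEMMA 10. *For every $C^*$ and $t>0$ there are $O_\epsilon(1)$ tests, chosen from a family of polynomial size, such that any $C$ passing them with accuracy $\zeta=\epsilon^4/8$ satisfies*
$$\Pr[\mathrm{cost}_p(C)>3^p(1+4\epsilon)t]\le\Pr[\mathrm{cost}_p(C^*)>t]+7\epsilon .$$

PROOF. Put $Y_i=d(X_i,C^*)^p/t$ and $Y'_i=(d(X_i,C)/3)^p/t$. Let $\eta=\epsilon^3$ and $\mu=\sum_i\mathsf E\min(Y_i,\eta)$. The sum $\sum_i\min(Y_i,\eta)$ has variance at most $\eta\mu$.

If $\mu>2$, Chebyshev's inequality gives $\Pr[\sum_iY_i\le1]\le2\eta$, and there is nothing to prove. So assume $\mu\le2$. Then $\Lambda=\sum_i\Pr[Y_i>\eta]\le2/\eta$.

Let $h=\epsilon^2\eta/2$ and $s_l=\eta+lh$ for $0\le l\le L$, where $L$ is least with $s_L\ge1$. Define
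$$\psi(v)=\begin{cases}0&v\le\eta,\\ lh&s_{l-1}<v\le s_l,\\ \infty&v>s_L.\end{cases}$$
The quantity $\min(v,\eta)+\psi(v)$ is always at least $v$. For $v\le1$, it is at most $v+h\,\mathbf 1[v>\eta]$.

Apply (P) to $q_i=\Pr[Y_i>\eta]$, and let $\Lambda_I$ be the $q$-sum of the interval $I$. Our tests are
$$\sum_i\mathsf E\min(Y'_i,\eta)\le(1+\zeta)\mu,\qquad \sum_{i\in I}\Pr[Y'_i>s_l]\le(1+\zeta)\sum_{i\in I}\Pr[Y_i>s_l]\quad\text{for all }I,l .$$

Let $M_I=\max_{i\in I}\psi(Y_i)$, and define $M'_I$ likewise. By (P), each tail probability of $M'_I$ exceeds that of $M_I$ by at most $2\zeta\Lambda_I$. We can therefore couple them so that $M'_I\le M_I$ except with probability $2\zeta\Lambda_I$: use their quantile functions, and shift one uniform variable cyclically by this amount. Extend this to a coupling of $(Y_i)_{i\in I}$ and $(Y'_i)_{i\in I}$, independently for each $I$. Both full vectors keep their original laws.

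Under this coupling, the following statements fail with the indicated probabilities.

- $M'_I\le M_I$ for every $I$. This fails with probability at most $2\zeta\Lambda\le\epsilon/2$.
- No interval has two indices with $Y'_i>\eta$. This fails with probability at most $\sum_{|I|>1}(2\Lambda_I)^2/2\le2\zeta\Lambda\le\epsilon/2$.
- $h\cdot|\{i:Y_i>\eta\}|\le\epsilon$. By Markov's inequality, this fails with probability at most $\epsilon$.
- $\sum_i\min(Y_i,\eta)\ge\mu-\epsilon$ and $\sum_i\min(Y'_i,\eta)\le\mu+2\epsilon$. By Chebyshev's inequality, these fail with total probability at most $5\epsilon$.

The first two statements give $\sum_i\psi(Y'_i)\le\sum_i\psi(Y_i)$. If all of them hold and $\sum_iY_i\le1$, then
$$\sum_iY'_i\le3\epsilon+\sum_i\big(\min(Y_i,\eta)+\psi(Y_i)\big)\le1+4\epsilon .\qquad\square$$

THEOREM 11. *For fixed $\epsilon>0$, one can compute in randomized polynomial time a $(3+\epsilon,\epsilon)$-cover for $k$-median and a $(9+\epsilon,\epsilon)$-cover for $k$-means.*

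PROOF. For $1\le l\le\lceil1/\epsilon\rceil$, let $t_l$ be the least $t\ge0$ with $\Pr[\mathrm{cost}_p(C^*)>t]\le l\epsilon$. Round each positive $t_l$ up to a power of $1+\epsilon$. There are polynomially many possible outcomes, so we can guess them.

At positive thresholds use the tests of Lemma 10. At threshold zero use those of Lemma 7, since all three costs vanish together. Apply Lemma 6 to all these tests.

Given $t\ge0$, let $l\ge1$ be least with $\Pr[\mathrm{cost}_p(C^*)>t]\le l\epsilon$. The rounded $t_l$ is at most $(1+\epsilon)t$, so
$$\Pr[\mathrm{cost}_p(C)>3^p(1+4\epsilon)(1+\epsilon)t]\le l\epsilon+7\epsilon\le\Pr[\mathrm{cost}_p(C^*)>t]+8\epsilon .$$
Rescale $\epsilon$. □

## 7. LIMITS AND EXTENSIONS

**Optimality of the factors.** With prescribed sites and certain points, $k$-center is the $k$-supplier problem, which is NP-hard to approximate below 3 [16]. This gives the bound $\dagger$ in Table 1.

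For distributions, the factor 3 is necessary even without prescribed sites. Approximating the distribution is thus strictly harder than deterministic $k$-center, which has a 2-approximation. Below, take $p=1$ for $k$-center.

THEOREM 12. *There is an $\epsilon_0>0$ such that the following holds for each of the three objectives and every $\alpha<3^p$. Unless NP = RP, no randomized polynomial-time algorithm computes an $(\alpha,\epsilon_0)$-cover. This holds even if $F=\mathcal X$, each point has one possible location, and the guarantee is required only at $t=0$ and $t=1$.*

PROOF. For some $\eta>0$, it is NP-hard to distinguish cubic graphs on $\nu$ vertices that have a vertex cover of size $k$ from those that have none of size at most $k+\eta\nu$ [10].

Fix a small constant $\lambda>0$ and let $J=\lceil\lambda^{-2}\rceil$. The locations are the vertices and $J$ copies of each edge. Join each copy to the two endpoints of its edge by links of length 1, and use shortest-path distances capped at 3. Each vertex holds a point with probability $\lambda^3/\nu$. Each copy holds a point with probability $\lambda^2/(\nu J)$.

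Two or more points appear with probability $O(\lambda^4)$. Hence, for each objective,
$$\Pr[\mathrm{cost}(C)>t]=W_C(t)\pm O(\lambda^4),$$
where $W_C(t)$ is the total probability of the points at locations $x$ with $d(x,C)^p>t$. All implicit constants here are absolute.

Let $C^*$ be a vertex cover of size $k$. Suppose $C$ meets the guarantee against $C^*$ with $\epsilon_0=\lambda^4$, and has $j$ centers at copies. Then $W_C(0)\ge W_{C^*}(0)+j(\lambda^3-\lambda^4)/\nu$. The guarantee at $t=0$ gives $j=O(\lambda\nu)$.

Replace each of these $j$ centers by the two endpoints of its edge. This gives a set of at most $k+j$ vertices. If it leaves an edge uncovered, then every copy of that edge is at distance 3 from $C$, and the edge contributes $\lambda^2/\nu$ to $W_C(\alpha)$. Since $W_{C^*}(1)\le\lambda^3$, the guarantee at $t=1$ allows only $O(\lambda\nu)$ such edges.

Adding one endpoint of each yields a vertex cover of size $k+O(\lambda\nu)$. For small $\lambda$, this is at most $k+\eta\nu$. Trying every member of the list solves the gap problem with one-sided error. □

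**The error in probability.** The additive error cannot be zero, whatever the factor $\alpha$. Give the vertices of a graph the uniform metric, and for each edge take a point distributed uniformly on its endpoints. Then $\Pr[\mathrm{cost}(C)>0]<1$ exactly when $C$ is a vertex cover.

For sums, even a multiplicative error faces an obstacle, similar to one found in [5]. Minimum Union asks for $\ell$ out of $\nu$ sets whose union is smallest. Use the sets as the locations of a uniform metric, and let $k=\nu-\ell$. For each element, take a point distributed uniformly on the sets that contain it. The largest possible value of $\mathrm{cost}_p(C)$ is the size of the union of the sets outside $C$.

A guarantee $\Pr[\mathrm{cost}_p(C)>\alpha t]\le\beta\Pr[\mathrm{cost}_p(C^*)>t]$, for any finite $\beta$, would therefore approximate Minimum Union within $\alpha$. The best ratio we know for that problem is $O(\nu^{1/4+\epsilon})$ [9].

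**Arbitrarily many small tails.** For $k$-center, a few extra centers give a multiplicative guarantee at any number of thresholds. Let $\gamma$ be the least positive value of $\Pr[X_i=x]$.

THEOREM 13. *Fix $\epsilon>0$. Given any number of requirements $G_{C^*}(t_l)\le\delta_l$ that some $k$-subset $C^*$ satisfies, one can find in deterministic polynomial time a set $C$ of $k+O_\epsilon(\log(2/\gamma))$ centers with $G_C(3t_l)\le(1+\epsilon)\delta_l$ for all $l$.*

PROOF. A positive tail probability is at least $\gamma$, so replace each $\delta_l<\gamma$ by zero. Round the others up to powers of $1+\epsilon$, and keep only the smallest threshold for each value. This leaves $O_\epsilon(\log(2/\gamma))$ requirements.

Only $O_\epsilon(1)$ of them have $\delta_l>\epsilon$. For these, guess the tests of Lemma 7, and guess their values at $C^*$ within a factor $1+\epsilon$.

Each other requirement implies $\sum_i\Pr[d(X_i,C^*)>t_l]\le\delta_l/(1-\epsilon)$. This is a single test with a known budget, and by the union bound it controls $G_C(3t_l)$.

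Form the requests of Lemma 6 and scale them as in Theorem 5. Solve (1), apply Theorem 4, and rescale $\epsilon$. □

**Open problems.** We do not know whether Theorem 13 holds with exactly $k$ centers. For the *expected* $k$-center cost with $F=\mathcal X$, the approximation threshold lies between 2 and 3, and we have not determined it. Our distributional results concern unassigned clustering, and the assigned version remains open.
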